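\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm d}

\title{Who should walk? Optimal allocation of\\ service location flexibility on a street grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A carrier can shorten its route by asking customers to walk to the vehicle. We study how to divide a budget for this walking in the dynamic traveling repairman problem, a question raised by Cachon, Cetin, and Yu. One vehicle serves Poisson arrivals whose addresses have a continuous positive density $f$ on the unit square. The carrier chooses every service point, subject to a mean walk of at most $b$. The on-site load $\rho$ tends to one with $1-\rho\ll b\ll1$, and service times have bounded second moments. When driving and walking distances are rectilinear, the optimal mean system time over all stable policies is asymptotic to
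\[
 \frac{25}{216}\,\frac{\bigl(\int f^{2/3}\bigr)^3}{b(1-\rho)}.
\]
It is attained by alternating between two interlaced sweeps, with a third of the customers served by whichever comes first. All asymptotically optimal policies have the same explicit limiting law of address, walk, and system time. Under this law many customers walk a little, and walks scale as $f^{-1/3}$. For Euclidean distances, the same policy is asymptotically within a factor $25/24$ of the optimum, and it is asymptotically optimal among policies whose straight stretches are on average much longer than $b$.
\end{abstract}

\section{Introduction}

A delivery van is about to drive down one street and will cover the next street in an hour. A customer who lives between the two could walk a little farther and receive her parcel now, or take the shorter walk and wait. The carrier faces such a choice for every order, and it also decides which streets to drive. If it can ask for only so much walking in total, whom should it ask, and how fast can it then deliver?

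Cachon, Cetin, and Yu \cite{CCY26} study service location flexibility in the dynamic traveling repairman model \cite{BvR91}. They give all customers the same service radius $r$ and assume uniform demand. For $1-\rho\ll r\ll1$, where $\rho$ is the on-site load, they prove that the optimal mean system time has order $1/[r(1-\rho)]$. They close by asking whether a budget on the sum of the radii is better spent on many short walks or a few long ones, and they suggest offering different distances in dense and sparse neighborhoods. Bounds on the order cannot identify the best allocation, because many different allocations attain the same order.

We solve this design problem asymptotically on a street grid, where all distances are rectilinear. The carrier may give each demand its own radius, based on its address and on everything observed so far. The mean radius must be at most $b$, with $1-\rho\ll b\ll1$. For uniform demand, the optimal trade-off in heavy traffic is
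\[
 (\text{mean walk})\times(\text{mean system time})\sim\frac{25}{216\,(1-\rho)}.
\]
For a continuous positive density $f$, the right side is multiplied by $(\int f^{2/3})^3$.

The familiar design sweeps a set of parallel lines and sends every customer to the nearest one. Its constant is $27/216$, so it is not optimal. An optimal policy is the \emph{staggered sweep}, which drives the odd lines and then the even lines. Two thirds of the customers are tied to one line. The remaining third live near the middle of a gap and use whichever neighboring line comes first (Figure~\ref{fig:sweep}). We also prove that this allocation of walking is forced. Under every asymptotically optimal policy on the grid, the scaled walk and system time of a demand become uniformly distributed on the same L-shaped region.

\begin{figure}[h]
\centering
\begin{tikzpicture}[x=0.3cm,y=0.3cm,font=\small]
 \foreach \y in {2.5,5.5,8.5} {\fill[black!15] (0,\y) rectangle (16,\y+1);}
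 \draw[black!45] (0,0) rectangle (16,12);
 \foreach \y in {1.5,7.5} {\draw[very thick] (0,\y)--(16,\y) node[right]{first sweep};}
 \foreach \y in {4.5,10.5} {\draw[very thick,dashed] (0,\y)--(16,\y) node[right]{second sweep};}
 \begin{scope}[shift={(31,1)}]
  \fill[black!15] (4,0) rectangle (8,4);
  \draw[thick] (0,0)--(8,0)--(8,4)--(4,4)--(4,8)--(0,8)--cycle;
  \draw[->] (0,0)--(10,0) node[right]{walk};
  \draw[->] (0,0)--(0,9.5) node[above]{system time};
  \node[below] at (4,0) {$1$}; \node[below] at (8,0) {$2$};
  \node[left] at (0,4) {$1$}; \node[left] at (0,8) {$2$};
  \node at (2,2) {$\Lambda$};
 \end{scope}
\end{tikzpicture}
\caption{Left: part of a staggered sweep. Customers in the shaded bands use the first neighboring line to be driven. Right: the region $\Lambda$ of scaled walks and system times, with the same customers shaded.}
\label{fig:sweep}
\end{figure}

The main difficulty is the lower bound. The usual estimate of the area near a path gives only $24/216$. To close the gap, we divide space and time among the short pieces of the route that serve them. Each side of each piece receives a region shaped like a staircase, and more steps would make the piece more useful. We show that a route can afford only two steps on average, however its parts cross one another. Turns can create extra steps, but on a grid they waste more coverage than these steps gain.

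Our result is less complete for Euclidean distances, the metric of \cite{CCY26}. There we place the optimal constant between $24/216$ and $25/216$. We prove that it equals $25/216$ only for polygonal routes that seldom turn on the scale of a walk.

\subsection{Related Literature}

Our question comes from dynamic vehicle routing and flexibility design. The optimal policy has relatives in transit planning, and the lower bound uses an idea from discrete geometry.

\paragraph{Dynamic vehicle routing.}
Without flexibility, the optimal mean system time has order $(1-\rho)^{-2}$ \cite{BvR91}. The functional $(\int f^{2/3})^3$ already appears in the bounds of Bertsimas and van Ryzin for nonuniform demand \cite{BvR93}. \c{C}elik and Modiano \cite{CM12} obtain order $(1-\rho)^{-1}$ for a fixed radius, and \cite{CCY26} covers every common radius. Enright and Frazzoli \cite{EF15} analyze sweeps with a small common sensing radius, for which the area estimate is tight. Our queueing calculation uses two standard tools for polling systems, work decomposition \cite{BG87} and branching processes \cite{Res93}.

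\paragraph{Flexibility design.}
In spatial matching, a budget on service volume favors an even allocation \cite{ASY26}, whereas a small budget on radii favors concentration \cite{AY26}. Those allocations are made before locations are seen. Ours may depend on addresses and on the position of the vehicle. The shared bands of the staggered sweep link neighboring lines much as flexible plants link products in the chain of Jordan and Graves \cite{JG95}.

\paragraph{Transit planning and average distance.}
Holroyd \cite{Hol67}, Hurdle \cite{Hur73}, and Newell \cite{New79} balance walking against waiting by optimizing spacings and headways within given families of routes. Cube-root rules for spacing are familiar from this work. Taking the first of several acceptable lines \cite{CR75} and coordinating the schedules of nearby routes \cite{Vij11} are also known ideas. Our contribution is to identify the best design and to prove its optimality on the grid against all routes and schedules. Without the time dimension, the problem becomes the average-distance problem for one connected set, whose planar asymptotics are due to Mosconi and Tilli \cite{MT05}.

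\paragraph{Coverings by triangles.}
If all routes are parallel lines, the customers whom one trip can serve at a given cost form a triangle in the plane of position and time. The staggered sweep corresponds to the thinnest covering of the plane by translates of a triangle \cite{Jan10}. Cutting such translates into stair polygons and bounding the average number of steps is an established method \cite{SX14,SW14}, which we adopt. The new part is to count steps for paths that cross and turn, where no planar section describes the configuration.

\subsection{Notation and paper organization}
All limits are taken as $\rho\to1$. We write $a\ll a'$ or $a=o(a')$ if $a/a'\to0$, and $a\sim a'$ if $a/a'\to1$. Implied constants may depend on $f$ and on the bounds in Section~\ref{sec:setup}. We write $|\cdot|$ for the measure of a set and $a_+=\max\{a,0\}$. Section~\ref{sec:results} gives the model and theorems, Section~\ref{sec:analysis} the proofs, and Section~\ref{sec:conclusion} the cases that remain open.

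\section{Main Results}\label{sec:results}

\subsection{Model setup}\label{sec:setup}
The arrival process is Poisson with rate $\lambda$. Addresses are independent with a fixed continuous density $f>0$ on $[0,1]^2$, and we put
\[
 I=\int_{[0,1]^2}f(x)^{2/3}\,\dd x .
\]
On-site service times are i.i.d.\ copies of $S$, independent of arrivals and addresses, with mean $\bar s$. The load is $\rho=\lambda\bar s<1$. As $\rho\to1$, the quantities $\lambda$, $1/\lambda$, and $\E[S^2]$ remain bounded.

One vehicle moves in the square at speed at most one. It stands still while serving, and it finishes each service before starting another. Driving and walking are measured in the same metric, which is either \emph{rectilinear} ($\ell_1$) or \emph{Euclidean}. A policy chooses the motion of the vehicle and the time and place of each service. It may revise its plans at any moment, but it does not know future arrivals or the durations of services that have not begun. As in \cite{CCY26}, a policy is \emph{stable} if it has a stationary regime with a finite backlog in which every demand is served. We always evaluate it in such a regime.

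For a typical demand, let $X$ be its address and $Z$ its system time, from arrival to the end of service. Its \emph{walk} $Y$ is the distance from $X$ to its service point, which is the smallest service radius that permits this service. A budget on the sum of the radii is thus the constraint
\[
 \E[Y]\le b .
\]
Write $T=\E[Z]$, and let $T_*(b)$ be the infimum of $T$ over stable policies that meet the budget. Throughout the paper, $b$ depends on $\rho$ and satisfies
\begin{equation}\label{eq:regime}
 1-\rho\ll b\ll1 .
\end{equation}
By \cite{CCY26}, these are the vanishing radii for which flexibility reduces the order of mean system time.

\subsection{Optimal mean system time under a walking budget}

\begin{theorem}[Optimal trade-off on a street grid]\label{thm:grid}
In the rectilinear metric, under \eqref{eq:regime},
\[
 T_*(b)\sim\frac{25}{216}\,\frac{I^3}{b(1-\rho)} .
\]
A staggered sweep meets the budget and attains this value asymptotically.
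\end{theorem}

We say that a sequence of policies has \emph{few turns} if the vehicle follows a polygonal path and the mean number of turns per unit time is $o((1-\rho)/b)$. The vehicle covers a mean distance of at most $1-\rho$ per unit time. The condition therefore holds whenever its straight stretches are on average much longer than $b$. The stretches may have any directions and may cross freely.

\begin{theorem}[Euclidean distances]\label{thm:euclid}
In the Euclidean metric, under \eqref{eq:regime},
\[
 \frac{24}{216}-o(1)\le\frac{b(1-\rho)}{I^3}\,T_*(b)\le\frac{25}{216}+o(1).
\]
A staggered sweep with few turns achieves the upper bound. Every sequence of stable policies that meets the budget and has few turns satisfies $b(1-\rho)T/I^3\ge25/216-o(1)$.
\end{theorem}

\subsection{Staggered sweeps and the allocation of walking}\label{sec:sweep}
We describe the policy here for uniform demand. Section~\ref{sec:main-proof} gives the general construction. Draw horizontal lines at spacing $3h$. The vehicle drives the odd lines from bottom to top, then the even lines from bottom to top, and repeats. A demand may use any line within distance $2h$ of its address. On arrival, it is assigned to the first of these on which the vehicle will pass it.

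A full cycle has length $L\approx1/(3h)$. Two thirds of the demands live within $h$ of a line. On average they walk $h/2$ and wait while the vehicle drives $L/2$. The other third can use two lines that are half a cycle apart, so their averages are $3h/2$ and $L/4$. The overall averages are
\begin{equation}\label{eq:averages}
 \frac23\cdot\frac h2+\frac13\cdot\frac{3h}2=\frac{5h}6
 \qquad\text{and}\qquad
 \frac23\cdot\frac L2+\frac13\cdot\frac L4=\frac{5L}{12},
\end{equation}
and their product tends to $25/216$.

The next theorem shows that every optimal policy treats customers in the same way. Define
\[
 \Lambda=\bigl([0,2]\times[0,1]\bigr)\cup\bigl([0,1]\times[0,2]\bigr),
 \qquad H(x)=\frac{6}{5I}\,f(x)^{-1/3}.
\]

\begin{theorem}[Who walks and who waits]\label{thm:law}
In the rectilinear metric, under \eqref{eq:regime}, consider any sequence of stable policies that meets the budget and has $T\sim T_*(b)$. Then
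\[
 \Bigl(X,\ \frac Yb,\ \frac Z{T}\Bigr)\ \longrightarrow\ \bigl(X,\ H(X)U_1,\ H(X)U_2\bigr)
\]
in distribution, where $(U_1,U_2)$ is uniform on $\Lambda$ and independent of $X$.
\end{theorem}

\begin{remark}[Many short walks]
Under uniform demand, in the limit, two thirds of the customers walk between $0$ and $1.2b$, and one third walk between $1.2b$ and $2.4b$. The fraction served at home tends to zero. Under nonuniform demand, a neighborhood that is eight times as dense as another has half the walk and half the system time.
\end{remark}

\begin{remark}[Two simpler designs]\label{rem:simple}
Let demand be uniform. A single sweep of lines at spacing $4b$, with service on the nearest line, has $T\sim1/[8b(1-\rho)]$ by Proposition~\ref{prop:cyclic} below. This is $8\%$ more than the staggered sweep. Radii chosen without regard to addresses cost much more. Suppose that each demand independently receives radius $r_kb$ with probability $p_k>0$, for finitely many fixed pairs with $\sum_kp_kr_k\le1$. We check at the end of Section~\ref{sec:main-proof} that every stable policy then has
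\begin{equation}\label{eq:blind}
 \liminf\, b(1-\rho)T\ge\frac14\sum_k\frac{p_k}{r_k}\ge\frac{54}{216}.
\end{equation}
In particular, a common radius more than doubles mean system time.
\end{remark}

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:props} states and proves two propositions. The first gives the mean system time on a cyclic route. The second is a deterministic inequality that limits what any route can achieve. Section~\ref{sec:main-proof} derives Theorems~\ref{thm:grid} and~\ref{thm:euclid} from them. Section~\ref{sec:law-proof} examines near equality to prove Theorem~\ref{thm:law}.

\subsection{Cyclic policies and an inequality for all routes}\label{sec:props}

Under a \emph{cyclic policy}, the vehicle repeats a closed route of length $L>0$ at unit speed and stops only to serve. Each address is given, measurably, a finite nonempty set of positions along the route. An arriving demand is assigned to the first of its positions strictly ahead of the vehicle. Demands assigned to the same visit are served in arrival order. Let $D\le L$ be the distance that the vehicle drives between the arrival and the service of a typical demand.

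\begin{proposition}[Mean system time on a cyclic route]\label{prop:cyclic}
Every cyclic policy is stable for $\rho<1$, and
\[
 T=\bar s+\frac{\lambda\E[S^2]}{2(1-\rho)}+\frac{\E[D]}{1-\rho}.
\]
\end{proposition}

For the lower bound, we treat a short stretch of driving as instantaneous. A \emph{pass} $(\gamma,t)$ consists of a rectifiable path $\gamma$, possibly a single point, and a time $t$.

\begin{proposition}[Walking and waiting inequality]\label{prop:geometry}
Let $Q$ be a square with sides parallel to the axes. Let $(\gamma_i,t_i)$, $1\le i\le n$, be passes in $Q$ with total length $\ell$ and times $t_i\ge0$. For $x\in Q$ and $0\le t\le\tau=\max_it_i$, define the least cost
\[
 u(x,t)=\min_{i:\,t_i\ge t}\bigl\{\dist(x,\gamma_i)+t_i-t\bigr\}.
\]
Then, for every $g>0$,
\begin{equation}\label{eq:geometry}
 \int_0^\tau\!\!\int_Q\bigl(g-u(x,t)\bigr)\,\dd x\,\dd t\le\kappa g^3\ell+g^4n,
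\end{equation}
where
\begin{enumerate}
\item[(a)] $\kappa=8/25$ in the rectilinear metric;
\item[(b)] $\kappa=8/25$ in the Euclidean metric, if every $\gamma_i$ is a segment or a point;
\item[(c)] $\kappa=1/3$ in the Euclidean metric in general.
\end{enumerate}
\end{proposition}

\subsubsection{Proof of Proposition~\ref{prop:cyclic}}

Call a demand a \emph{founder} if it arrives while the vehicle is moving. Any other demand is a child of the demand in service when it arrives. Indexed by distance driven, founders form a Poisson process of rate $\lambda$. Their families are independent branching processes with mean offspring $\rho$ and mean size $1/(1-\rho)$. The positions at which a family is served do not depend on other families, and a family of $k$ members is finished within distance $kL$.

Start the system empty. At the start of any lap, the number of unfinished families is Poisson with mean at most $\lambda L/(1-\rho)$. The probability of an empty start is thus bounded below, so the number of laps between empty starts has finite mean by the renewal theorem. By Wald's identity, so does the time between them. The system regenerates at these instants and therefore has a stationary regime.

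In this regime, let $W$ be the unfinished on-site work. It jumps by $S$ at each arrival and falls at unit rate during service. For $\theta>0$, stationarity of $e^{-\theta W}$ gives
\[
 \theta\,\E[e^{-\theta W};\text{serving}]=\lambda\bigl(1-\E[e^{-\theta S}]\bigr)\E[e^{-\theta W}].
\]
Dividing by $\theta$ and letting $\theta\to0$ shows that the vehicle moves with probability $1-\rho$. Rearranging,
\[
 \E[e^{-\theta W}]=\frac{(1-\rho)\theta}{\theta-\lambda(1-\E[e^{-\theta S}])}\;\E[e^{-\theta W}\mid\text{moving}].
\]
The first factor is the transform of the M/G/1 workload. Hence
\[
 \E[W]=\frac{\lambda\E[S^2]}{2(1-\rho)}+\frac{\E[W;\text{moving}]}{1-\rho}.
\]
The service time of a demand is independent of its own wait and of its own $D$. Summing the contributions of individual demands therefore gives $\E[W]=\rho(T-\bar s)+\lambda\E[S^2]/2$ and $\E[W;\text{moving}]=\rho\E[D]$. Substitution proves the formula.\qed

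\subsubsection{Proof of Proposition~\ref{prop:geometry}}

By dividing all lengths and times by $g$, we may assume $g=1$. Over the times when pass $i$ attains the minimum, a point at distance $a$ from $\gamma_i$ contributes at most $\frac12(1-a)_+^2$ to the left side of \eqref{eq:geometry}. A Euclidean path of length $\ell_i$ has an $a$-neighborhood of area at most $2a\ell_i+\pi a^2$ \cite[Eq.~(4.9)]{Ste90}. In case (c), the left side is thus at most
\[
 \sum_i\int_0^1(1-a)(2a\ell_i+\pi a^2)\,\dd a\le\frac\ell3+n .
\]
We now prove (a), and afterwards give the changes for (b).

\paragraph{General position.}
Reverse time, so that the first pass occurs at time $0$ and each pass serves later points. The left side of \eqref{eq:geometry} is continuous under small changes of the paths and of the other pass times. Every rectifiable path is a uniform limit of axis-parallel polygonal paths that are no longer. We may therefore assume \emph{general position}: $0=t_1<\dots<t_n<\tau$, each path alternates between horizontal and vertical segments, and $t_2,\dots,t_n$ and the free coordinates of the paths are algebraically independent over $\mathbb Q$. Put
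\[
 v_i(x)=\dist(x,\gamma_i)-t_i,\qquad w_j=\min_{i\le j}v_i,
\]
so that $u(x,t)=t+w_j(x)$ for $t_j\le t<t_{j+1}$, where $t_{n+1}=\tau$.

A nearest point of $\gamma_i$ to $x$ is either the foot of a perpendicular or a vertex. Accordingly, a path has two kinds of \emph{features}. A \emph{side} is an open segment with one of its two unit normals. A \emph{fan} is a vertex, possibly an endpoint, with one of its four quadrants. Where a given feature is nearest, $v_i$ is affine. In general position, different features give different affine functions, even across passes. Ties between features are thus confined to finitely many lines.

\paragraph{Rays and staircases.}
A \emph{ray} $\omega=(i,p,e)$ consists of a pass $i$, a point $p$ inside one of its segments, and a unit normal $e$. We measure rays by the arclength of $p$, so their total measure is $2\ell$. The \emph{reach} of $\omega$ is
\[
 r_\omega=\sup\{y\ge0:\dist(p+ye,\gamma_i)=y\}.
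\]
Call $\omega$ \emph{long} if $r_\omega>1/2$ and \emph{short} otherwise. The walks and waits for which $\omega$ is a best choice form the set
\[
 \Sigma_\omega=\{(y,s):y\ge0,\ 0\le s<\tau-t_i,\ p+ye\in Q,\ u(p+ye,t_i+s)=y+s\}.
\]
For $j\ge i$, the difference $y-t_i-w_j(p+ye)$ is nonnegative. It is nondecreasing in $j$, and also in $y$ because $w_j$ is $1$-Lipschitz. Up to a null set, $\Sigma_\omega$ is therefore a \emph{staircase}, meaning a finite union of rectangles $[0,y_k]\times[0,s_k]$ of positive area. An \emph{inner corner} of a staircase is a reflex vertex $(y,s)$, and its \emph{height} is $y+s$. Let $c(\Sigma)$ count the inner corners with height in $(1/2,3/2)$, and put
\[
 G(\Sigma)=6\iint_\Sigma(1-y-s)\,\dd y\,\dd s\le1 .
\]

For a fan at a vertex $p$ of $\gamma_i$, take the measure of those $z\in(0,a)$ for which the point $p+(\pm z,\pm(a-z))$ of its quadrant has distance $a$ from $\gamma_i$. Let $\Phi(a)$ be the sum of these measures over all fans. Then $\Phi(a)\,\dd a$ is the area, summed over passes, at distance $a$ with a fan as nearest feature. The map $(\omega,y,s)\mapsto(p+ye,t_i+s)$ preserves measure on each side. Splitting space and time according to the best feature gives
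\begin{equation}\label{eq:split}
 6\int_0^\tau\!\!\int_Q(1-u)\le\int G(\Sigma_\omega)\,\dd\omega+\int_0^13(1-a)^2\Phi(a)\,\dd a .
\end{equation}

We bound the right side with three lemmas, which are proved below.

\begin{lemma}[Value of a staircase]\label{lem:stair}
Every staircase satisfies $G(\Sigma)\le(47+c(\Sigma))/50$. For each $\eta>0$ there is $\eta'>0$ such that the two sides differ by at least $\eta'$ whenever $|\frac25\Lambda\setminus\Sigma|\ge\eta$.
\end{lemma}

\begin{lemma}[Number of inner corners]\label{lem:corners}
$\displaystyle\int c(\Sigma_\omega)\,\dd\omega\le|\{\omega\text{ long}\}|+6\,\Phi(1/2)$.
\end{lemma}

\begin{lemma}[Fans require rays of small reach]\label{lem:fans}
Let $M(a)=|\{\omega:r_\omega\le a\}|$. Then $\Phi(a)/a$ is nonincreasing, and $\Phi(a)\le\frac12M(a)+4an$ for all $a>0$.
\end{lemma}

\paragraph{Combining the estimates.}
By Lemmas~\ref{lem:stair} and~\ref{lem:corners}, the long rays contribute at most
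\[
 \tfrac{24}{25}\,|\{\omega\text{ long}\}|+\tfrac3{25}\,\Phi(1/2)
\]
to \eqref{eq:split}. A short ray of reach $r$ has $\Sigma_\omega\subseteq\{y\le r\}$, so it contributes at most $1-(1-r)^3$. We charge all terms in $\Phi$ to the short rays. Lemma~\ref{lem:fans} gives
\begin{gather*}
 \Phi(a)\le\tfrac12M(a)+4an\quad(a\le\tfrac12),\qquad
 \Phi(a)\le2\Phi(a/2)\le M(a/2)+4an\quad(\tfrac12<a\le1),\\
 \Phi(1/2)\le3\Phi(1/6)\le\tfrac32M(1/6)+2n .
\end{gather*}
Substituting these bounds and integrating over $a$ first, we obtain
\begin{equation}\label{eq:charged}
 6\int_0^\tau\!\!\int_Q(1-u)\le\tfrac{24}{25}\,|\{\omega\text{ long}\}|+\int_{\omega\text{ short}}\chi(r_\omega)\,\dd\omega+\tfrac{31}{25}\,n,
\end{equation}
where
\begin{align*}
 \chi(r)&=1-(1-r)^3+\tfrac12\bigl[(1-r)^3-\tfrac18\bigr]+\min\bigl\{\tfrac18,(1-2r)^3\bigr\}+\tfrac9{50}\mathbf 1\{r\le\tfrac16\}\\
 &=\tfrac{15}{16}-\tfrac12(1-r)^3+\min\bigl\{\tfrac18,(1-2r)^3\bigr\}+\tfrac9{50}\mathbf 1\{r\le\tfrac16\}.
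\end{align*}
For $r\le1/6$, we have $\chi(r)\le\frac{15}{16}-\frac{125}{432}+\frac18+\frac9{50}<0.954$. For $1/6<r\le1/4$, we have $\frac12(1-r)^3>\frac18$, so $\chi(r)\le15/16$. For $1/4<r\le1/2$, we have $1-2r\le\frac23(1-r)$, so again $\chi(r)\le15/16$. Thus $\chi<0.954<24/25$ throughout. Since the rays have total measure $2\ell$, \eqref{eq:charged} proves (a).

The argument also describes near equality. Let $\delta$ be the right side of \eqref{eq:geometry} minus the left side. Each short ray leaves a slack of at least $0.006$, and each long ray leaves its slack from Lemma~\ref{lem:stair}. These slacks integrate to at most $6\delta$. Hence, in case (a), for $g=1$ and passes in general position,
\begin{equation}\label{eq:stability}
 \int\bigl|\tfrac25\Lambda\setminus\Sigma_\omega\bigr|\,\dd\omega\le2\eta\ell+C_\eta\delta
 \qquad\text{for every }\eta>0,
\end{equation}
where $C_\eta$ depends only on $\eta$.

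\paragraph{Euclidean segments.}
In case (b), perturb the times and the endpoints of the segments into general position. Each segment has two sides and two fans, which are now the half-planes beyond its endpoints. Ties lie on finitely many lines and conics. Every ray is long, and \eqref{eq:split} holds with $\Phi(a)=2\pi an$. The proof of Lemma~\ref{lem:corners} shows that $\int c(\Sigma_\omega)\,\dd\omega\le2\ell+3\pi n$. The right side of \eqref{eq:split} is then at most $\frac{24}{25}\cdot2\ell+(\frac{3\pi}{50}+\frac\pi2)n$, which proves (b).\qed

\begin{proof}[Proof of Lemma~\ref{lem:stair}]
Intersecting $\Sigma$ with $[0,1]^2$ does not decrease $G$, increase $c$, or change $\frac25\Lambda\setminus\Sigma$. So assume that $\Sigma\subseteq[0,1]^2$, and that $\Sigma$ is nonempty.

Let $(y_0,s_0)$ be an inner corner. If its height is at most $1/2$, then $\Sigma$ misses the triangle $\{y>y_0,\ s>s_0,\ y+s<1\}$. If its height is at least $3/2$, then $\Sigma$ contains the triangle $\{y<y_0,\ s<s_0,\ y+s>1\}$. In either case $G\le1-|1-y_0-s_0|^3\le7/8<47/50$.

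Otherwise every inner corner is counted by $c=c(\Sigma)$. The column of $\Sigma$ above $y$ then has a length $s(y)$ in a set $P\subset[0,1]$ consisting of $0$ and $c+1$ positive numbers. Integrating each column gives
\[
 G(\Sigma)=1-3\int_0^1\bigl(1-y-s(y)\bigr)^2\dd y\le1-3\int_0^1\dist(z,P)^2\,\dd z .
\]
The points of $P$ and the midpoints between consecutive ones divide $[0,1]$ into $2c+3$ intervals, the last possibly of length zero. The subtracted term is the sum of the cubes of their lengths. By convexity,
\[
 G(\Sigma)\le1-(2c+3)^{-2}.
\]
For $c=0,1,2$ this equals $8/9$, $24/25$, and $48/49$, compared with $47/50$, $48/50$, and $49/50$. For $c\ge3$ it is below $(47+c)/50$ by at least $1/81$. This proves the inequality, with slack bounded away from zero unless $\Sigma$ is a union of two rectangles.

Among unions of two rectangles, $G=24/25$ requires five equal intervals, so that $P=\{0,\frac25,\frac45\}$. It also requires $s(y)$ to be the point of $P$ nearest to $1-y$. This gives $\Sigma=\frac25\Lambda$. Such unions form a compact four-parameter family on which $G$ is continuous, and the second claim follows.
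\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corners}]
Let $(y,s)$ be an inner corner of $\Sigma_\omega$, where $\omega=(i,p,e)$. Then $s=t_j-t_i$ for some later pass $j$. Put $x=p+ye$ and $C_j=\{v_j<w_{j-1}\}$. The side of $\omega$ attains $w_{j-1}$ along the ray up to and slightly beyond $x$, and the ray enters $C_j$ at $x$. We say that pass $j$ \emph{cuts} $\omega$ at $x$. Since $v_j(x)=w_{j-1}(x)=y-t_i$, the height of the corner is $\dist(x,\gamma_j)$. We fix $j$ and bound the measure of rays that it cuts at heights in $(1/2,3/2)$.

Divide $Q$ into finitely many open faces such that, on each face, a unique feature attains $v_j$, a unique feature attains $w_{j-1}$, and $v_j-w_{j-1}$ has constant sign. Except for a null set of rays, each cut occurs where the ray crosses an edge $E$ transversally, from a face outside $C_j$ into a face $F\subseteq C_j$. The side of that ray attains $w_{j-1}$ on $F$. All rays cut on $E$ therefore come from the same side and share the direction $e$. Those cut on a line element $\dd x$ of $E$ have measure $|e\times\dd x|$. Because $v_j=w_{j-1}$ along $E$,
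\begin{equation}\label{eq:angles}
 \nabla v_j\cdot\dd x=e\cdot\dd x,
\end{equation}
where the gradient is taken from within $F$.

We will use the following observation. Move along a half-line from a point of $\gamma_j$, for as long as that point remains nearest. Then $v_j$ grows at unit rate, so $v_j-w_{j-1}$ is nondecreasing. This part of the half-line thus meets $C_j$ in an initial interval. It can cross between a face in $C_j$ and a face outside $C_j$ only at the end of that interval, and hence at most once.

Suppose first that the feature attaining $v_j$ on $F$ is a side with normal $e'$. Both $e$ and $e'=\nabla v_j$ are Euclidean unit vectors, so \eqref{eq:angles} gives
\[
 |e\times\dd x|=|e'\times\dd x| .
\]
The old rays cut on $E$ thus have the same measure as the rays of pass $j$ that leave $C_j$ at the same points. These new rays are long, because the height exceeds $1/2$. By the observation, each is counted at most once. Over all $j$, such cuts have measure at most $|\{\omega\text{ long}\}|$.

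Suppose next that the feature is a fan. Choose coordinates with its vertex at the origin and its quadrant positive. Then $\nabla v_j=(1,1)$ and the height is $a=x_1+x_2$. If $e=(1,0)$ or $e=(0,1)$, \eqref{eq:angles} makes $E$ parallel to $e$, which we excluded. If $e=(-1,0)$, it gives $\dd x_2=-2\,\dd x_1$, and the case $e=(0,-1)$ is symmetric. In both cases $\dd x_1$ and $\dd x_2$ have opposite signs, and $|e\times\dd x|=2\min\{|\dd x_1|,|\dd x_2|\}$. Project $x$ toward the origin onto the line $x_1+x_2=1/2$. The first coordinate $z=x_1/(2a)$ of the image satisfies
\[
 |\dd z|=\frac{x_2|\dd x_1|+x_1|\dd x_2|}{2a^2}\ge\frac{|e\times\dd x|}{4a}\ge\frac{|e\times\dd x|}6 .
\]
Half-lines from the origin cross $E$ transversally, so by the observation the projection is injective on all the cuts made by this fan. Since $a>1/2$, the origin is also a nearest point of $\gamma_j$ to the image. Over all fans, these cuts have measure at most $6\Phi(1/2)$.

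For Euclidean segments, the edges are arcs of lines and conics, and only the last step changes. In a fan, $\nabla v_j$ is the radial unit vector. In polar coordinates $(a,\theta)$, \eqref{eq:angles} gives $|e\times\dd x|=a\,|\dd\theta|\le\frac32|\dd\theta|$. Each direction is counted at most once, so the two fans of a segment contribute at most $3\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fans}]
A vertex that is nearest to $x$ is also nearest to every point of the segment joining it to $x$. Hence $\Phi(a)/a$ is nonincreasing.

Consider the boundaries of the $a$-neighborhoods of the $n$ paths. For almost every $a$, they consist of axis-parallel pieces of total length $2\ell-M(a)$ and diagonal pieces of total rectilinear length $2\Phi(a)$. The rectilinear perimeter of a polygonal set is twice the integral, over all horizontal and vertical lines, of the number of intervals in which the line meets the set.

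Build the neighborhood of a path by starting with the ball at its first vertex and adding the convex neighborhoods of its segments in order. The lines that meet the first ball have measure $4a$. Adding the neighborhood of a segment creates at most one new interval on a line, and only if the line meets that neighborhood but misses the ball at the start of the segment. The measure of these lines is the length of the segment. Summing over paths gives
\[
 2\ell-M(a)+2\Phi(a)\le2\ell+8an .
\]
This is the claim for almost every $a$. It extends to all $a$ by taking limits from the left, since $\Phi(a)/a$ is nonincreasing and $M$ is nondecreasing.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:grid} and~\ref{thm:euclid}}\label{sec:main-proof}

\paragraph{Upper bound.}
Fix $m\ge2$ and divide the square into $m^2$ equal cells. Let $f_j$ be the maximum of $f$ on cell $j$, and put $J=m^{-2}\sum_jf_j^{2/3}$ and $b'=(1-1/m)b$. Choose integers $n_j$ such that
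\[
 h_j:=\frac1{6mn_j}\sim\frac{6b'}{5J}\,f_j^{-1/3}.
\]
Draw $2n_j$ horizontal lines across cell $j$ at spacing $3h_j$, starting $3h_j/2$ above its lower edge. List them cyclically, with the odd lines from bottom to top followed by the even lines from bottom to top. An address may be served at the foot of its perpendicular on any line of its cell within distance $2h_j$, whenever that line is driven.

The vehicle works in rounds. In each round it visits the cells in a fixed order. In cell $j$ it drives the next $q_j=\lceil b^{-1/2}f_j^{2/3}\rceil$ lines of the list, in alternating directions and starting from the left. All connections are shortest axis-parallel paths with at most one bend. The route is periodic, so this is a cyclic policy, and it performs identically in the two metrics.

For fixed $m$, the connections in a round have total length $O(1)$. A round therefore has length $(1+o(1))\,b^{-1/2}mJ$. A line that is $k$ places ahead in list $j$ is reached after $k/q_j+O(1)$ rounds, that is, after distance
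\[
 \frac{k}{2n_j}L_j+o(1/b),\qquad\text{where }L_j=\frac{J}{3h_jf_j^{2/3}} .
\]
Neighboring lines are $n_j$ or $n_j-1$ places apart in the list. Fix any position of the vehicle, and take a uniform address in cell $j$. Only a fraction $o(1)$ of addresses lie next to the top or bottom edge or to the line being driven. The calculation \eqref{eq:averages} thus gives a mean walk of $(\frac56+o(1))h_j$ and a mean driving distance of $(\frac5{12}+o(1))L_j$, uniformly in the position. An arriving address is independent of this position, and $f\le f_j$ on cell $j$. Hence
\begin{align*}
 \E[Y]&\le(1+o(1))\sum_j\frac{f_j}{m^2}\cdot\frac{5h_j}6=(1+o(1))\,b',\\
 \E[D]&\le(1+o(1))\sum_j\frac{f_j}{m^2}\cdot\frac{5L_j}{12}=(1+o(1))\,\frac{25J^3}{216\,b'} .
\end{align*}
The budget holds for $\rho$ near one. The first two terms in Proposition~\ref{prop:cyclic} are $O(1/(1-\rho))$, which is negligible because $b\to0$. Now let $m\to\infty$ slowly, so that $J\to I$ and $mb\to0$. This proves both upper bounds. The policy makes $O(m(1-\rho))$ turns per unit time, so it has few turns.

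\paragraph{Passes of an arbitrary policy.}
Take any sequence of stable policies that meets the budget. Let $\kappa=8/25$ if the metric is rectilinear or the policies have few turns, and $\kappa=1/3$ otherwise. Put $A=I^3/(27\kappa)$, which equals $\frac{25}{216}I^3$ or $\frac{24}{216}I^3$. We must show that $T\ge(1-o(1))A/[b(1-\rho)]$.

From now on, measure distance in units of $b$ and time in units of $A/[b(1-\rho)]$. Let $\hat Y$ and $\hat Z$ be the walk and system time in these units. Since $\E[\hat Y]\le1$, it suffices to prove
\begin{equation}\label{eq:goal}
 \E[\hat Y+\hat Z]\ge2-o(1).
\end{equation}
Put
\[
 K=\bigl\lfloor\min\{b/(1-\rho),\,1/b\}^{1/7}\bigr\rfloor,\qquad\tau=K^3,\qquad V=\tau/b^2 .
\]
Then $K\to\infty$ by \eqref{eq:regime}, and $V$ is the volume of the scaled square over the period $[0,\tau]$. By Little's law, the vehicle spends a fraction $\rho$ of its time serving. The expected scaled length of its trajectory during $[0,\tau]$ is therefore at most $AV$.

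Cut the trajectory at every multiple of $1/K$ in time and every multiple of $K$ in length. In the Euclidean case with few turns, cut it at every turn as well. Each piece, with its final time, is a pass. The expected number of pieces is at most $K\tau+AV/K+o(V)=o(V)$.

Divide the scaled square into $K^2$ equal \emph{districts} $Q_j$, whose sides are at least $K^6$. Assign to each district the passes that lie in its interior, and discard the rest. In each district, add single-point passes on a grid of mesh about $K/10$ in space and time, including time $\tau$. There are $O(V/K^3)$ of these in total. When the metric is rectilinear, also put the passes of each district in general position, moving them by less than $1/K$ and adding at most one to the total length.

On $Q_j\times[0,\tau]$, define $u$ from the passes of district $j$. The added points ensure that $u\le K$. If district $j$ has $n_j$ passes of total length $\ell_j$, then
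\begin{equation}\label{eq:budget}
 \E\sum_j\ell_j\le AV+1,\qquad\E\sum_jn_j=o(V).
\end{equation}

The policy chooses its route after seeing the arrivals. The next lemma shows that it gains almost nothing from their exact positions.

\begin{lemma}[Comparison with an independent point]\label{lem:coupling}
Let $(x,t)$ have density $f(bx)/V$ on the scaled square times $[0,\tau]$, independently of the system. It can be coupled with a triple having the law of $(X,\hat Y,\hat Z)$ so that the following holds with probability $1-O(K^{-2})$. We have $X=bx+o(1)$, and if $\hat Y+\hat Z\le K$, then some pass $k$ in the district of $x$ satisfies
\[
 t_k\ge t,\qquad t_k-t=\hat Z+O(1/K),\qquad\dist(x,\gamma_k)\le\hat Y+O(1/K).
\]
\end{lemma}

\begin{proof}
Partition space and time into boxes of duration $1/K$ and spatial side between $1/(2K)$ and $1/K$. The scaled arrival intensity is $\lambda f(bx)Ab/(1-\rho)$. The mean number $\mu$ of arrivals in a box is thus at least a constant times $K^4$. Select $\lfloor\mu\rfloor$ disjoint parts of the box, each with mean number of arrivals one. Match as many parts as possible to distinct demands that arrive in the box $2/K$ later. The unmatched portion has expected intensity mass at most $1+\sqrt\mu=O(K^{-2})\mu$.

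If $(x,t)$ lies in a matched part, take the address, walk, and system time of the matched demand. Each part has probability equal to the reciprocal of the mean number of arrivals in a period of length $\tau$, and each demand is used at most once. By stationarity, the resulting subprobability law is dominated by the law of a typical demand. If $(x,t)$ is unmatched, draw the triple from the normalized difference of these two laws.

With probability $1-O(K^{-2})$, the point is matched, $t\le\tau-2K$, and $x$ is farther than $3K$ from the boundary of its district. Suppose also that $\hat Y+\hat Z\le K$. Then the demand completes service before time $\tau$. The piece containing this instant passes through its service point and has length at most $K$, so it lies inside the district. This piece gives the required pass.
\end{proof}

\paragraph{Lower bound.}
Write $u=u(x,t)$ for the cost at the random point. Lemma~\ref{lem:coupling} and the bound $u\le K$ give
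\begin{equation}\label{eq:compare}
 \E\bigl[(u-\hat Y-\hat Z)_+\bigr]=O(1/K).
\end{equation}
Now let $f_j$ denote the value of $f(b\,\cdot)$ at the center of $Q_j$, and put $g_j=3f_j^{-1/3}/I$. These numbers are bounded above and away from zero. By Proposition~\ref{prop:geometry},
\[
 \delta_j:=\kappa g_j^3\ell_j+g_j^4n_j-\int_0^\tau\!\!\int_{Q_j}(g_j-u)\ge0 .
\]
Multiply by $f_j/V$, sum over districts, and take expectations. We have $\kappa f_jg_j^3=1/A$ and $\sum_jf_jg_j/K^2\to3$. Moreover $u\ge0$, and $f(bx)=(1+o(1))f_j$ uniformly on $Q_j$. Therefore
\begin{equation}\label{eq:master}
 (1+o(1))\,\E[u]=3-\frac{\E\sum_j\ell_j}{AV}+\frac{\E\sum_jf_j\delta_j}{V}+o(1)\ge2-o(1),
\end{equation}
where we used \eqref{eq:budget}. Together with \eqref{eq:compare}, this proves \eqref{eq:goal} and both theorems.\qed

\paragraph{Verification of \eqref{eq:blind}.}
Let $f=1$. The demands with radius $r_kb$ form a Poisson process, so Lemma~\ref{lem:coupling} applies to them. In either metric, the $a$-neighborhood of a pass of length $\ell_i$ has area at most $2a\ell_i+\pi a^2$. By \eqref{eq:budget} and a union bound over passes, these demands have $\Pp(\hat Z\le s)\le2r_kAs+o(1)$ for every fixed $s$. Fatou's lemma gives $\liminf\E[\hat Z]\ge1/(4r_kA)$ for this class. Averaging over classes, returning to the original units, and applying Jensen's inequality gives \eqref{eq:blind}.

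\subsection{Proof of Theorem~\ref{thm:law}}\label{sec:law-proof}

We keep the notation of the lower bound, with $\kappa=8/25$. By assumption, $\E[\hat Z]\to1$ and $\E[\hat Y]\le1$. Then \eqref{eq:budget}, \eqref{eq:compare}, and \eqref{eq:master} imply
\begin{equation}\label{eq:tight}
 \E\sum_j\delta_j=o(V),\qquad\E\sum_j\ell_j\sim AV,\qquad\E\bigl|\hat Y+\hat Z-u\bigr|\to0 .
\end{equation}
Let $i$ be the pass that attains $u(x,t)$, and put $y=\dist(x,\gamma_i)$ and $s=t_i-t$. We first find the limiting law of $(y,s)$. We then show that the actual walk and system time are close to $(y,s)$.

\paragraph{The best pass.}
Put $H_j=\frac25g_j$, which is the value of $H$ at the center of district $j$ in the original units. Let $e_j=\int|H_j\Lambda\setminus\Sigma_\omega|\,\dd\omega$, with the integral over the rays of that district. Rescaling \eqref{eq:stability} by $g_j$ and using \eqref{eq:tight} gives $\E\sum_je_j=o(V)$, since $\eta$ is arbitrary.

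The sets $\Sigma_\omega\cap H_j\Lambda$ parametrize disjoint parts of $Q_j\times[0,\tau]$, with coordinates $(y,s)$. Since $|\Lambda|=3$, they leave uncovered a volume
\[
 R_j=V/K^2-6H_j^2\ell_j+e_j\ge0 .
\]
By the definition of $H_j$,
\[
 \sum_j\frac{V}{6H_j^2K^2}=\frac{25I^2}{216}\,V\sum_j\frac{f_j^{2/3}}{K^2}\sim AV .
\]
Dividing $R_j$ by $6H_j^2$, summing, and using \eqref{eq:tight} shows that $\E\sum_jR_j=o(V)$. In district $j$, the image of volume under $(y,s)$ differs from $2\ell_j$ times Lebesgue measure on $H_j\Lambda$ by at most $e_j+R_j$ in total mass. It follows that
\begin{equation}\label{eq:best}
 (bx,\,y,\,s)\longrightarrow\bigl(X,\ H(X)U_1,\ H(X)U_2\bigr)\quad\text{in distribution.}
\end{equation}

\paragraph{The pass actually used.}
A demand could use a pass with nearly the best cost but a different split between walking and waiting. We show that if this were common, a small change of the schedule would violate Proposition~\ref{prop:geometry}.

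Let $\phi(t)=\sin(\alpha t+\theta)$, with $\alpha$ uniform on $[0,1]$ and $\theta$ uniform on $[0,2\pi]$, independently. Write $\E_\phi$ for the average over these two variables. Both $\phi(t)$ and $\phi'(t)$ have mean zero and absolute value at most one. Moreover, for an absolute constant $c_0>0$,
\[
 \E_\phi|\phi(t)-\phi(t')|=\frac4\pi\int_0^1\Bigl|\sin\frac{\alpha(t-t')}2\Bigr|\dd\alpha\ge2c_0\min\{|t-t'|,1\}.
\]
Fix $0<\epsilon<1$ and move every pass from time $t_k$ to time $\Psi(t_k)$, where $\Psi(t)=t+\epsilon\phi(t)$ is increasing. Let $\tilde u(x,t)$ be the new least cost at $(x,\Psi(t))$. Apply Proposition~\ref{prop:geometry} on $[\Psi(0),\Psi(\tau)]$, change variables, and use $\E_\phi\Psi'=1$. This gives
\begin{equation}\label{eq:perturbed}
 \int_0^\tau\!\!\int_{Q_j}\bigl(u-\E_\phi[\tilde u\,\Psi']\bigr)\le\delta_j .
\end{equation}

Let $\Delta(x,t)$ be the largest value of $\min\{|t_k-t_i|,1\}$ over passes $k$ of the district with $t_k\ge t$ and original cost at most $u(x,t)+\epsilon^2$. For a maximizing $k$,
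\[
 \tilde u\le u+\epsilon^2+\epsilon\min\{\phi(t_i),\phi(t_k)\}-\epsilon\phi(t).
\]
The minimum has mean $-\frac12\E_\phi|\phi(t_i)-\phi(t_k)|\le-c_0\Delta$. Multiplying by $\Psi'=1+\epsilon\phi'(t)$ and averaging gives $\E_\phi[\tilde u\,\Psi']\le u-c_0\epsilon\Delta+3\epsilon^2$. By \eqref{eq:perturbed} and \eqref{eq:tight}, we obtain $\limsup\E[\Delta(x,t)]=O(\epsilon)$.

By \eqref{eq:tight} and Markov's inequality, with probability tending to one the pass $k$ of Lemma~\ref{lem:coupling} exists and has cost at most $u+\epsilon^2$. On this event, $\min\{|\hat Z-s|,1\}\le\Delta+O(1/K)$. Since $\epsilon$ is arbitrary, $\hat Z-s\to0$ in probability. As $u=y+s$, \eqref{eq:tight} then gives $\hat Y-y\to0$ in probability. Finally, $X-bx\to0$ in probability and $Z/T=\hat Z/\E[\hat Z]$. The theorem follows from \eqref{eq:best}.\qed

\section{Conclusion}\label{sec:conclusion}

On a street grid in heavy traffic, with a budget satisfying $1-\rho\ll b\ll1$, the best allocation of walking is asymptotically unique in distribution. The carrier should ask almost everyone to walk a little, with distances inversely proportional to the cube root of local demand. It can implement this allocation with a route fixed in advance, and it can name the service point as soon as an order arrives. For uniform demand, most of the gain over a common radius comes from fitting the walks to the route. The rest comes from letting a third of the customers use either of two lines.

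Two cases remain open. We have not shown that curved Euclidean routes cannot improve on $25/216$. Theorem~\ref{thm:euclid} limits any improvement to $4\%$, and we conjecture that there is none. Our proof pays for turns with the coverage that they waste, and a gentle Euclidean curve wastes none. We have also not treated budgets of order $1-\rho$ or smaller. In that range a policy can exploit the exact positions of individual demands, so the comparison with an independent point fails. The matching results of \cite{AY26} suggest that this is where concentrating the budget might pay.

\end{document}
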